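# Sharp Calibration of Generalized Fenchel-Young Losses for Arbitrary Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Fenchel-Young losses can be defined for any energy network, but their calibration guarantee requires an energy that is linear in its first argument and a smooth loss. In this paper, we remove both requirements. We prove an excess risk bound for arbitrary energies that depends on two quantities: the growth of the inference objective around its solution, and the bias of the risk minimizers. Under quadratic growth, the bound is exactly optimal at every level of bias. It yields a necessary and sufficient condition for calibration, which we make explicit for energy families closed under positive scaling. For example, input-concave structured prediction energy networks are calibrated, whereas unconstrained ones are inconsistent. We also extend linear excess risk bounds from bilinear energies to unbiased concave energies.

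## 1 Introduction

An energy network predicts by maximizing a function $\Phi(v,p)-\Omega(p)$ over outputs $p$, where $v$ is computed from the input. Blondel et al. [6] attached a **generalized Fenchel-Young loss** to every such network, extending the bilinear construction of [7]. Their main theorem is a **calibration** inequality in the sense of [3, 19]: the excess surrogate risk controls the square of the excess risk for a discrete target loss.

That theorem assumes $\Phi(v,p)=\langle v,\varphi(p)\rangle$. It therefore leaves out structured prediction energy networks (SPENs) [4] and input-convex networks [1], whose weights enter the energy nonlinearly. For these models, the loss is nonconvex, many values of $v$ give the same prediction, and the excess risk need not be a Bregman divergence.

We handle these models by varying the label distribution rather than $v$. We gradually replace the true labels with the network's own prediction and integrate the change in the Bayes risk. The argument needs no structure on the set of parameters. We make the following contributions.

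- After reviewing earlier guarantees (§2), we define the **growth** and **bias** of an energy network and show how to bound them (§3).
- We prove our main result, a **calibration inequality for arbitrary energies** that contains the theorem of [6]. We show that it is **optimal** under quadratic growth and that it **characterizes** calibration (§4).
- We determine which **scalable energies** are calibrated, without assuming concavity. This covers the unary, pairwise and SPEN energies of [6] (§5).
- We characterize when an unbiased energy admits a **linear** bound, extending the bilinear result of Cao et al. [8] (§6).

## 2 Background

**Generalized Fenchel-Young losses.** Let $\mathcal V$ and $\mathcal C$ be nonempty sets, $\Phi\colon\mathcal V\times\mathcal C\to\mathbb R$ and $\Omega\colon\mathcal C\to\mathbb R$. We assume that $\Omega^\Phi(v):=\max_{p\in\mathcal C}\Phi(v,p)-\Omega(p)$ is attained, and we fix a maximizer $p_v$. The loss of [6] is
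$$L^\Phi_\Omega(v,p):=\Omega^\Phi(v)+\Omega(p)-\Phi(v,p).\tag{1}$$
By construction,
$$L^\Phi_\Omega(v,p)\ge0\quad\text{and}\quad L^\Phi_\Omega(v,p_v)=0.\tag{2}$$
The bilinear energy gives the regular loss $L_\Omega(u,p):=\Omega^*(u)+\Omega(p)-\langle u,p\rangle$. If $u\in\partial\Omega(p')$, this equals $\Omega(p)-\Omega(p')-\langle u,p-p'\rangle$.

Let $\mathcal P$ be the set of finitely supported distributions on $\mathcal C$, and let $\delta_p$ be the point mass at $p$. For $q\in\mathcal P$, we write
$$\ell(v,q):=\mathbb E_{Y\sim q}L^\Phi_\Omega(v,Y),\qquad H(q):=\inf_{v\in\mathcal V}\ell(v,q),\qquad\delta\ell(v,q):=\ell(v,q)-H(q).$$
The infimum need not be attained. A sequence $(v_n)$ is *minimizing for $q$* if $\delta\ell(v_n,q)\to0$.

**Target losses.** Fix an embedding $\varphi\colon\mathcal C\to\mathbb R^k$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Put $z_v:=\varphi(p_v)$ and $\mu(q):=\mathbb E_q\varphi(Y)$. A *target* consists of a finite label set $\mathcal Y\subseteq\mathcal C$, a finite action set $\mathcal A$ and a loss
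$$L(a,y)=\langle\psi(a),\varphi(y)\rangle+b(a)+c(y).\tag{3}$$
We assume that $\Delta:=\max_{a,a'}\|\psi(a)-\psi(a')\|_*$ is positive. The decoder $d(v)$ minimizes $\langle\psi(a),z_v\rangle+b(a)$ over $a$. The pointwise target excess risk is
$$\delta\ell_L(a,q):=\max_{a'\in\mathcal A}\ \langle\psi(a)-\psi(a'),\mu(q)\rangle+b(a)-b(a').$$
For $a=d(v)$, each term of this maximum becomes nonpositive if $\mu(q)$ is replaced by $z_v$. This gives the standard bound (cf. [5, 15])
$$\delta\ell_L(d(v),q)\le\Delta\,\|z_v-\mu(q)\|.\tag{4}$$

For a distribution $\rho$ on $\mathcal X\times\mathcal Y$ and a model $g\colon\mathcal X\to\mathcal V$, the target and surrogate excess risks are
$$\mathcal E_L(g):=\mathbb E_X\,\delta\ell_L\big(d(g(X)),\rho(\cdot|X)\big),\qquad\mathcal E^\Phi_\Omega(g):=\mathbb E_X\,\delta\ell\big(g(X),\rho(\cdot|X)\big).$$
We only consider models for which both integrands are measurable.

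**Existing guarantees.** Blondel et al. [6, Proposition 4] take $\mathcal V=\mathbb R^k$, a compact convex $\mathcal C$, $\Phi(v,p)=\langle v,\varphi(p)\rangle$, and targets with $\mathcal A=\mathcal Y$ and $\psi(a)=V^\top\varphi(a)$. If $L^\Phi_\Omega$ is $M$-smooth in $v$ with respect to $\|\cdot\|_*$, they obtain
$$\frac{\mathcal E_L(g)^2}{8\sigma^2M}\le\mathcal E^\Phi_\Omega(g),\qquad\sigma:=\max_a\|\psi(a)\|_*.\tag{5}$$
Bilinear energies were treated in [5], and more recently for inverse optimization in [12]. Nowak-Vila et al. [15] compute exact calibration functions when the excess risk is a Bregman divergence composed with an invertible link. Bao and Takatsu [2] give bounds for proper losses through moduli of convexity. Khurana et al. [11] give qualitative conditions for differentiable convex surrogates. Struminsky et al. [20] bound the calibration function of an inconsistent surrogate, the squared loss restricted to a subspace. Linear bounds for specially designed smooth convex surrogates appear in [8, 14]. None of these works covers general nonlinear energies.

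## 3 Growth and bias of energy networks

**Definitions.** A *growth function* is a nondecreasing $\omega\colon\mathbb R_+\to\mathbb R_+$ such that
$$L^\Phi_\Omega(v,p)\ge\omega(\|\varphi(p)-z_v\|)\quad\text{for all }v\in\mathcal V,\ p\in\mathcal C.\tag{6}$$
This condition concerns the inference problem alone, and $\omega=0$ always satisfies it. We say that the energy has *quadratic growth* $\gamma>0$ if $\omega(s)=\gamma s^2/2$ satisfies it.

The *bias* is
$$\sup_{q\in\mathcal P}\ \lim_{\epsilon\downarrow0}\ \inf\big\{\|z_v-\mu(q)\|:\delta\ell(v,q)\le\epsilon\big\}.\tag{7}$$
Thus the bias is at most $\beta$ if and only if every $q$ has **some** minimizing sequence with $\limsup_n\|z_{v_n}-\mu(q)\|\le\beta$. No rate of convergence is required. We call the energy *unbiased* if its bias is zero.

**Properties.** Both quantities can be bounded directly from the energy.

> **Proposition 1 (Bounds on growth and bias).**
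>
> 1. **Strong concavity** (cf. [6, Proposition 3]). If $\varphi$ is the identity, $\mathcal C$ is convex and every $\Phi(v,\cdot)-\Omega$ is $\gamma$-strongly concave, then the energy has quadratic growth $\gamma$.
> 2. **Tangent features.** Let $v=(u,w)$ range over $\mathcal V=\mathbb R^j\times\mathcal W$, where $\mathcal W$ is any set, and let $\Phi$ and $\Omega^\Phi$ be differentiable in $u$. Suppose there are uniformly bounded matrices $B_v$ such that, for every $v$, the range of $p\mapsto\varphi(p)-B_v\nabla_u\Phi(v,p)$ has diameter at most $\eta$. Then the bias is at most $\eta$.
> 3. **Linear energies.** Under the assumptions of (5), the energy is unbiased and has quadratic growth $1/M$.

See Appendix A.1 for the proof. As an example of item 2, take $\Phi(v,p)=\langle u,\varphi(p)\rangle+\Psi(u,w,p)$ and $B_v=I$. The bias is at most the supremum over $v$ of the diameter of $\nabla_u\Psi(v,\mathcal C)$. It vanishes if $\Psi$ does not depend on $u$.

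## 4 Calibration guarantees

**Main result.** The next statement assumes no linearity, convexity or smoothness.

> **Proposition 2 (Calibration for arbitrary energies).** Let $\omega$ be a growth function and let the bias be at most $\beta<\infty$. Define $\xi(r):=0$ for $0\le r\le\beta$, and
> $$\xi(r):=r\int_\beta^r\frac{\omega(s-\beta)}{s^2}\,ds\in[0,\infty]\quad\text{for }r>\beta.\tag{8}$$
> Then, for all $v\in\mathcal V$ and $q\in\mathcal P$,
> $$\xi(\|z_v-\mu(q)\|)\le\delta\ell(v,q).\tag{9}$$
> Moreover, for every target, distribution $\rho$ and model $g$,
> $$\xi\big(\mathcal E_L(g)/\Delta\big)\le\mathcal E^\Phi_\Omega(g).\tag{10}$$
> Under quadratic growth $\gamma$, the function $\xi$ is given for $r>\beta$ by
> $$\xi_{\gamma,\beta}(r)=\frac\gamma2\Big(r^2-\beta^2-2\beta r\log\frac r\beta\Big),\tag{11}$$
> where $\xi_{\gamma,0}(r)=\gamma r^2/2$.

We prove this in Appendix A.2. In the setting of [6], Proposition 1 turns (10) into $\mathcal E_L(g)^2/(2\Delta^2M)\le\mathcal E^\Phi_\Omega(g)$. This implies (5), since $\Delta\le2\sigma$.

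**Interpretation.** Add mass $\kappa$ to $q$ at the point $p_v$. By (2), the total loss of $v$ does not change. The mean, however, stays at distance $r/(1+\kappa)$ from $z_v$, where $r=\|z_v-\mu(q)\|$. A best competitor predicts within $\beta$ of that mean, so it pays for each added unit of mass. Its total loss can never exceed that of $v$. The initial excess risk of $v$ must therefore cover all these payments, whose sum is at least (8).

**Optimality.** A *calibration function* is a nondecreasing $\zeta\colon\mathbb R_+\to[0,\infty]$ with $\zeta(0)=0$ such that $\zeta(\mathcal E_L(g)/\Delta)\le\mathcal E^\Phi_\Omega(g)$ for every target, $\rho$ and $g$. We call the loss *calibrated* if it has a calibration function that is positive on $(0,\infty)$.

> **Proposition 3 (Necessity and optimality).**
>
> 1. **Characterization.** The loss is calibrated if and only if the energy is unbiased and has a growth function that is positive on $(0,\infty)$.
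> 2. **Best constant for each energy.** For $\gamma>0$, the function $\gamma r^2/2$ is a calibration function if and only if the energy is unbiased and has quadratic growth $\gamma$.
> 3. **Best function for each bias.** Fix $\gamma,\Delta,\varepsilon>0$ and $\beta\ge0$. Over all problems with quadratic growth $\gamma$, bias $\beta$, target diameter $\Delta$ and $\mathcal E_L(g)=\varepsilon$, the infimum of $\mathcal E^\Phi_\Omega(g)$ is exactly $\xi_{\gamma,\beta}(\varepsilon/\Delta)$. This remains true if $\mathcal C$ is an interval, $\Omega(p)=\gamma p^2/2$ and $\Phi$ is concave in $p$.

Appendix A.3 contains the proof. Item 3 shows that the logarithm in (11) is necessary. In particular, the natural guess $\frac\gamma2(r-\beta)_+^2$ is false for $\beta>0$, since $\xi_{\gamma,\beta}(r)\sim\gamma(r-\beta)^3/(6\beta)$ as $r\downarrow\beta$.

**Soft labels.** For a given label set $\mathcal Y$, the proof of (10) only uses the bias at distributions on $\mathcal Y\cup\{p_v\}$. The extra point cannot be dropped in general. Appendix A.3 gives a concave energy with quadratic growth and no bias on $\mathcal Y=\{0,1\}$ that satisfies no quadratic bound.

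## 5 Scalable energies

We call the energy *scalable* if, for all $v\in\mathcal V$ and $\lambda>0$, there is $v_\lambda\in\mathcal V$ with $\Phi(v_\lambda,\cdot)=\lambda\Phi(v,\cdot)$. This holds whenever $v$ includes the weights of a final linear layer, either free or sign-constrained.

Throughout this section, $\varphi$ is the identity and $\mathcal C\subset\mathbb R^k$ is compact and convex with nonempty interior. We assume that $\Omega$ is continuous and $\gamma$-strongly convex, and that each $\Phi(v,\cdot)$ is continuous. Let $\mathcal D$ be the set of interior points at which $\Omega$ is differentiable.

The loss is *consistent at $q$* if $p_{v_n}\to\mu(q)$ for every minimizing sequence. Equivalently, the pointwise excess risk of every target tends to zero along every such sequence (Appendix A.4).

> **Proposition 4 (Calibrated scalable energies).** For a scalable energy, the following are equivalent.
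>
> 1. The loss is consistent at every $q\in\mathcal P$.
> 2. Conditions (A) and (B) hold.
>
>    **(A)** For every $v$, there is $u_v\in\mathbb R^k$ such that, for all $p\in\mathcal C$,
>    $$\Phi(v,p)-\Phi(v,p_v)\le\langle u_v,p-p_v\rangle\le\Omega(p)-\Omega(p_v).$$
>    **(B)** For every $m\in\mathcal D$ and finite $S\subset\mathcal C$, there is a sequence $(v_n)$ with $L^\Phi_\Omega(v_n,\cdot)\to L_\Omega(\nabla\Omega(m),\cdot)$ on $S$.
> 3. For every target, $\rho$ and $g$,
>    $$\frac{\gamma}{2\Delta^2}\,\mathcal E_L(g)^2\le\mathcal E^\Phi_\Omega(g).\tag{12}$$

Consistency alone thus forces the quadratic bound, with the constant of the regularizer, even if $\Phi$ is not concave. In two important cases, hard labels already decide the question.

> **Proposition 5 (Hard labels).** Let the energy be scalable and let $\mathcal C=\operatorname{conv}(\mathcal Y)$ with $\mathcal Y$ finite.
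>
> 1. **Concave energies.** Suppose that $\Phi$ is concave in $p$. The loss is consistent at every distribution on $\mathcal Y$ if and only if each function $\langle\nabla\Omega(m),\cdot\rangle$, $m\in\mathcal D$, is a uniform limit of energies up to additive constants. In that case, (12) holds.
> 2. **Energies of both signs.** Suppose that $\Omega$ is minimized at an interior point and that the loss is consistent at every distribution on $\mathcal Y$. If $-\Phi(v,\cdot)$ also belongs to the family, then $\Phi(v,\cdot)$ agrees with an affine function on $\mathcal Y$.

Both results are proved in Appendix A.4.

**Examples.** Take the multilabel setting of [6], with $\mathcal Y=\{0,1\}^k$, $k\ge2$, and the binary Gini or Shannon negentropy. Proposition 5 gives the table below. Here "inconsistent" means inconsistent for some target that is affine in $y$.

| Model | $\Phi(v,p)$ | Conclusion |
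|---|---|---|
| Unary | $\langle u,p\rangle$ | (12), as in [5, 6] |
| Pairwise, $U=-AA^\top$ | $\langle u,p\rangle+\frac12\langle p,Up\rangle$ | (12) |
| Pairwise, $U$ free | same | inconsistent |
| Input-concave SPEN, $W_2>0$ | $\langle u,p\rangle-W_2\,\mathrm{relu}(W_1p+b_1)$ | (12) |
| SPEN, $W_2$ free | same | inconsistent |

The two inconsistent families contain $\pm p_1p_2$ and $\pm(p_1+p_2-1)_+$, respectively. Neither function is affine on $\mathcal Y$.

The concave pairwise model also shows that (5) needs an unconstrained $\mathcal V$. For this model, $p_{v_n}\to\mathbb E_qY$ along every minimizing sequence. It is therefore biased for the second-order embedding $(p,\frac12pp^\top)$, and by Proposition 3 it is not calibrated for that embedding.

## 6 Linear bounds

Fix a target and let $T(z):=-\min_a\{\langle\psi(a),z\rangle+b(a)\}$. This function serves as the regularizer in [16]. Cao et al. [8] add it to a base regularizer and obtain, for the bilinear energy and a randomized decoder, the bound (14) below with $\lambda=1$. For any unbiased energy, we show that such a bound only needs to be checked on noiseless labels.

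> **Proposition 6 (Linear calibration).** Let the energy be unbiased and let $\lambda>0$. The following are equivalent.
>
> 1. For every $v$, there is a distribution $\pi_v$ on $\mathcal A$ with
>    $$\lambda\,\mathbb E_{a\sim\pi_v}\delta\ell_L(a,\delta_p)\le L^\Phi_\Omega(v,p)\quad\text{for all }p\in\mathcal C.\tag{13}$$
> 2. For every $v$, there is a distribution $\pi'_v$ on $\mathcal A$ with
>    $$\lambda\,\mathbb E_{a\sim\pi'_v}\delta\ell_L(a,q)\le\delta\ell(v,q)\quad\text{for all }q\in\mathcal P.\tag{14}$$
>
> Both hold if $\varphi$ is the identity, $\mathcal C$ is convex, $\Omega=\Omega_0+\lambda T$ and every $\Phi(v,\cdot)-\Omega_0$ is concave.

See Appendix A.5 for the proof. Section 5 allows nondifferentiable regularizers, so the concave models in the table remain unbiased with $\Omega=\Omega_0+T$. In particular, input-concave SPENs then satisfy the linear bound with the same constant as bilinear energies.

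## 7 Conclusion

We extended the calibration theorem of [6] to arbitrary energies. Growth and bias determine whether the loss is calibrated, and under quadratic growth they determine the exact worst-case bound. As in [6], our results assume exact inference and compare against the best measurable model. We have not shown that (8) is optimal for other growth functions. Our construction of the decoder in Proposition 6 uses a minimax argument and need not be efficient.

## A Proofs

### A.1 Proof of Proposition 1 (growth and bias)

**1. Strong concavity.** The function $L^\Phi_\Omega(v,\cdot)$ is $\gamma$-strongly convex. By (2), for $t\in(0,1)$,
$$0\le L^\Phi_\Omega\big(v,tp+(1-t)p_v\big)\le tL^\Phi_\Omega(v,p)-\tfrac\gamma2t(1-t)\|p-p_v\|^2.$$
Divide by $t$ and let $t\downarrow0$.

**2. Tangent features.** By (2), the point $v$ minimizes $L^\Phi_\Omega(\cdot,p_v)$, so $\nabla_u\Omega^\Phi(v)=\nabla_u\Phi(v,p_v)$. Hence $\nabla_u\ell(v,q)=\mathbb E_q[\nabla_u\Phi(v,p_v)-\nabla_u\Phi(v,Y)]$, and the diameter assumption gives
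$$\|z_v-\mu(q)-B_v\nabla_u\ell(v,q)\|\le\eta.$$
It remains to find a minimizing sequence along which $\nabla_u\ell\to0$. We use Ekeland's argument [9]. Take $(u_0,w)$ with $\delta\ell((u_0,w),q)\le\epsilon$. The function $u\mapsto\ell((u,w),q)+\epsilon\|u-u_0\|_2$ is continuous and coercive. At a minimizer, $\delta\ell\le\epsilon$ and $\|\nabla_u\ell\|_2\le\epsilon$. Let $\epsilon\downarrow0$.

**3. Linear energies.** Item 2 applies with $B_v=I$ and $\eta=0$. The functions $L^\Phi_\Omega(\cdot,p)$, $p\in\mathcal C$, differ by affine terms, so all are $M$-smooth. Their gradients are $z_v-\varphi(p)$. Therefore
$$0\le\inf_h\Big\{L^\Phi_\Omega(v,p)+\langle z_v-\varphi(p),h\rangle+\tfrac M2\|h\|_*^2\Big\}=L^\Phi_\Omega(v,p)-\frac{\|z_v-\varphi(p)\|^2}{2M}.\qquad\square$$

### A.2 Proof of Proposition 2 (calibration)

Differentiating a Bayes risk along a segment is a classical device in elicitation [18], and integrating the derivative of a value function is the method of [13]. We apply both to the segment joining $q$ to the network's own prediction.

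> **Lemma 1.** Fix $v\in\mathcal V$ and $q\in\mathcal P$, and let $q_t:=tq+(1-t)\delta_{p_v}$. Let $h\colon(0,1)\to\mathbb R_+$ be measurable. Suppose that, for almost every $t$, some minimizing sequence $(v_n)$ for $q_t$ satisfies $\liminf_nL^\Phi_\Omega(v_n,p_v)\ge h(t)$. Then
> $$\delta\ell(v,q)\ge\int_0^1\frac{h(t)}{t^2}\,dt.$$

*Proof.* For $\kappa\ge0$, set
$$G(\kappa):=\inf_{v'\in\mathcal V}\big\{\ell(v',q)+\kappa L^\Phi_\Omega(v',p_v)\big\}.$$
We have $G(0)=H(q)$. By (2), $G$ is nondecreasing and bounded above by $\ell(v,q)$.

Let $\kappa>0$ and $t=1/(1+\kappa)$. The expression in braces equals $\ell(v',q_t)/t$, so it tends to $G(\kappa)$ along the sequence given by the hypothesis. For $0<\epsilon<\kappa$,
$$G(\kappa-\epsilon)\le\ell(v_n,q_t)/t-\epsilon L^\Phi_\Omega(v_n,p_v).$$
Letting $n\to\infty$ gives $G(\kappa)-G(\kappa-\epsilon)\ge\epsilon h(t)$. A monotone function is differentiable almost everywhere, so $G'(\kappa)\ge h(1/(1+\kappa))$ for almost every $\kappa$. Consequently,
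$$\delta\ell(v,q)\ge\sup_\kappa G(\kappa)-G(0)\ge\int_0^\infty G'(\kappa)\,d\kappa\ge\int_0^1\frac{h(t)}{t^2}\,dt.\qquad\square$$

**Pointwise bound.** Let $r:=\|z_v-\mu(q)\|$. We may assume that $r>\beta$. Note that $\|\mu(q_t)-z_v\|=tr$. By the definition of the bias and the triangle inequality, $q_t$ has a minimizing sequence with
$$\liminf_n\|z_{v_n}-z_v\|\ge tr-\beta.$$
If $tr>\beta$ and $\omega$ is continuous at $tr-\beta$, then (6) gives $\liminf_nL^\Phi_\Omega(v_n,p_v)\ge\omega(tr-\beta)$. The function $\omega$ has at most countably many discontinuities, and $\omega(0)=0$ by (2). Lemma 1 therefore applies with $h(t)=\omega((tr-\beta)_+)$. The substitution $s=tr$ gives (9).

**From pointwise risks to risks.** If $\xi$ takes an infinite value, then $\beta=0$ and $\xi=\infty$ on $(0,\infty)$. In that case, (9) forces $z_v=\mu(q)$ for all $v$ and $q$, and (10) is trivial.

Otherwise, put $s_\alpha:=\inf\{s\ge0:\omega((s-\beta)_+)>\alpha\}$, with $\inf\emptyset=\infty$. By Tonelli's theorem,
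$$\xi(r)=\int_0^1\frac{\omega((tr-\beta)_+)}{t^2}\,dt=\int_0^\infty\Big(\frac r{s_\alpha}-1\Big)_+d\alpha,$$
where $s_\alpha>0$ for almost every $\alpha$ because $\xi$ is finite. So $\xi$ is convex and nondecreasing. By (4) and (9), $\xi(\delta\ell_L(d(v),q)/\Delta)\le\delta\ell(v,q)$. Jensen's inequality gives (10).

**Closed form.** For $r>\beta>0$,
$$r\int_\beta^r\Big(1-\frac{2\beta}s+\frac{\beta^2}{s^2}\Big)ds=r^2-\beta^2-2\beta r\log\frac r\beta.$$
For $\beta=0$, the left side is $r^2$. This proves (11). $\square$

### A.3 Proof of Proposition 3 (necessity and optimality)

**A two-action target.** Let $q\in\mathcal P$ and $z\in\mathbb R^k$, with $r:=\|\mu(q)-z\|>0$. Choose $w$ with $\|w\|_*=1$ and $\langle w,\mu(q)-z\rangle=r$. For $\tau\in(0,r)$, take $\mathcal Y\supseteq\operatorname{supp}q$, $\mathcal A=\{0,1\}$ and
$$L(0,y):=0,\qquad L(1,y):=\Delta\big(\tau-\langle w,\varphi(y)-z\rangle\big).\tag{15}$$
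This target has diameter $\Delta$. If $\|z_v-z\|<\tau$, then $d(v)=0$ and $\delta\ell_L(d(v),q)=\Delta(r-\tau)$. Taking $z=z_v$ and a single input, we see that every calibration function satisfies
$$\delta\ell(v,q)\ge\zeta(s)\quad\text{whenever }0\le s<\|z_v-\mu(q)\|.\tag{16}$$

**1. Characterization.** Sufficiency follows from Proposition 2. Conversely, let $\zeta$ be positive on $(0,\infty)$. By (16), $z_{v_n}\to\mu(q)$ along every minimizing sequence, so the energy is unbiased. Since $L^\Phi_\Omega(v,p)\ge\delta\ell(v,\delta_p)$, (16) also shows that $\min\{1,\zeta(s/2)\}$ is a growth function.

**2. Best constant.** Sufficiency again follows from Proposition 2. If $\zeta(r)=\gamma r^2/2$, then (16) gives $\delta\ell(v,q)\ge\frac\gamma2\|z_v-\mu(q)\|^2$. This implies zero bias and, with $q=\delta_p$, quadratic growth $\gamma$.

**3. Best function.** The lower bound is (10). For the upper bound, we may take $\gamma=1$, since multiplying $\Phi$ and $\Omega$ by $\gamma$ multiplies the loss by $\gamma$. First let $\beta>0$, and fix $r>\max\{\beta,\varepsilon/\Delta\}$. Take $\mathcal C=[0,r]$, $\mathcal V=[0,r-\beta]$, $\varphi(p)=p$, $\Omega(p)=p^2/2$ and
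$$\Phi(v,p):=vp-r\log(1+v/\beta)\,(p-r+\beta)_+.$$
This energy is concave in $p$. Its second term is nonpositive and vanishes at $p=v$. Hence $p_v=v$ and
$$L^\Phi_\Omega(v,p)=\tfrac12(p-v)^2+r\log(1+v/\beta)\,(p-r+\beta)_+,$$
so the energy has quadratic growth $1$.

To compute the bias, let $q$ have mean $\mu$. Then
$$\partial_v\ell(v,q)=v-\mu+\frac{r\,\mathbb E_q(Y-r+\beta)_+}{v+\beta}.$$
By convexity, $0\le r(y-r+\beta)_+\le\beta y$ on $[0,r]$. Thus
$$v-\mu\le\partial_v\ell(v,q)\le\frac{v(v+\beta-\mu)}{v+\beta}.$$
The risk is strictly decreasing for $0<v<\mu-\beta$ and strictly increasing for $v>\mu$. Since $\mu-\beta\le r-\beta$, all its minimizers on $\mathcal V$ lie in $[\mu-\beta,\mu]$. For $q=\delta_r$, the unique minimizer is $r-\beta$, and every minimizing sequence converges to it by compactness. The bias is therefore exactly $\beta$. Moreover,
$$\delta\ell(0,\delta_r)=\tfrac12r^2-\tfrac12\beta^2-\beta r\log(r/\beta)=\xi_{1,\beta}(r).$$
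For $\beta=0$, the same conclusions hold with $\Phi(v,p)=vp$.

Now use (15) with $q=\delta_r$, $z=0$ and $\tau=r-\varepsilon/\Delta$. The model $g\equiv0$ has $\mathcal E_L(g)=\varepsilon$ and $\mathcal E^\Phi_\Omega(g)=\xi_{1,\beta}(r)$. Letting $r\downarrow\max\{\beta,\varepsilon/\Delta\}$ proves the claim. $\square$

**Soft labels are needed.** Let $\mathcal C=\mathcal V=[0,1]$, $\varphi(p)=p$ and $a(v):=v(v-\frac23)^2$. Set
$$F(v,p):=\tfrac1{18}(p-v)^2+a(v)(v-p)_++a(1-v)(p-v)_+.$$
With $\Omega(p)=p^2/18$, the energy $\Phi:=\Omega-F$ is concave in $p$. It has $p_v=v$, loss $F$ and quadratic growth $1/9$. For $q$ on $\{0,1\}$ with mean $\mu$, we have $\partial_v\ell(v,q)=(v-\mu)(2v-1)^2$, so the unique minimizer is $v=\mu$. Yet for $\mu=\frac12+r$,
$$\delta\ell(\tfrac12,q)=\int_0^r4t^2(r-t)\,dt=r^4/3.$$
With the target (15), this rules out any quadratic bound.

### A.4 Proofs of Propositions 4 and 5 (scalable energies)

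**Preliminaries.** If $p_{v_n}\to\mu(q)$, then every pointwise target excess risk tends to zero by (4). Otherwise, a subsequence converges to some $z\ne\mu(q)$, and the excess risk of (15) does not tend to zero. The two definitions of consistency in §5 therefore agree.

We use the following form of Fenchel's duality theorem [17, Theorem 31.1]. If $f_1\le f_2$ are finite on a convex set, with $f_1$ concave and $f_2$ convex, then some affine function lies between them. We write $J(q):=\mathbb E_q\Omega(Y)-\Omega(\mu(q))$.

> **Lemma 2.** If the energy is scalable and the loss is consistent at $q$, then $H(q)=J(q)$.

*Proof.* With $N(v):=\Phi(v,p_v)-\mathbb E_q\Phi(v,Y)$, we have
$$\ell(v,q)=\mathbb E_q\Omega(Y)-\Omega(p_v)+N(v).\tag{17}$$
By consistency, $N(v_n)\to\nu:=H(q)-J(q)$ along every minimizing sequence. Suppose that $\nu\ne0$. Then there is $\epsilon>0$ such that $\delta\ell(v,q)\le\epsilon$ implies $\nu N(v)\ge\nu^2/2$.

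Fix $v$ with $\delta\ell(v,q)<\epsilon$. The function $\lambda\mapsto\ell(v_\lambda,q)$ is a maximum of affine functions, and $N(v_\lambda)/\lambda$ is a subgradient at $\lambda$. Put $\lambda(t):=e^{-\nu t}$ and $f(t):=\delta\ell(v_{\lambda(t)},q)$. Then $f$ is locally Lipschitz, with $f'(t)=-\nu N(v_{\lambda(t)})$ almost everywhere. So $f'\le-\nu^2/2$ almost everywhere on $\{f\le\epsilon\}$. Since $f(0)<\epsilon$, the function never reaches $\epsilon$ for $t\ge0$, and it tends to $-\infty$. This contradicts $f\ge0$. $\square$

**Consequences of (A).** Assume (A), and put
$$e_v(p):=\Phi(v,p_v)+\langle u_v,p-p_v\rangle-\Phi(v,p)\ge0.$$
Since $u_v\in\partial\Omega(p_v)$, we have $L^\Phi_\Omega(v,p)=L_\Omega(u_v,p)+e_v(p)$. Averaging gives
$$\ell(v,q)=J(q)+L_\Omega(u_v,\mu(q))+\mathbb E_qe_v(Y).\tag{18}$$
Suppose also that $H(q)=J(q)$ and $m:=\mu(q)\in\mathcal D$. We claim that every minimizing sequence for $q$ satisfies
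$$e_{v_n}\to0\ \text{ on }\operatorname{supp}q,\qquad u_{v_n}\to\nabla\Omega(m).\tag{19}$$
Indeed, (18) gives the first limit and $\epsilon_n:=L_\Omega(u_{v_n},m)\to0$. For any direction $w$ and small $t>0$, the inequality $L_\Omega(u_{v_n},m+tw)\ge0$ reads
$$t\langle u_{v_n},w\rangle\le\Omega(m+tw)-\Omega(m)+\epsilon_n.$$
Divide by $t$, let $n\to\infty$, and then let $t\downarrow0$. Applying the result to $\pm w$ proves the second limit.

**Proposition 4, 1 ⇒ 2.** By Lemma 2, $H=J$ on $\mathcal P$. Fix $v$. The inequality $\ell(v,q)\ge J(q)$ reads $\mathbb E_q\Phi(v,Y)\le\Omega(\mu(q))+\Omega^\Phi(v)$. Hence the concave function $\widehat\Phi(p):=\sup\{\mathbb E_q\Phi(v,Y):\mu(q)=p\}$ satisfies
$$\Phi(v,\cdot)\le\widehat\Phi\le\Omega+\Omega^\Phi(v).$$
Some affine function lies between the last two. All these functions agree at $p_v$, so its slope satisfies (A).

For (B), take $q$ with mean $m$ whose support contains $S$. Such a $q$ exists because $m$ is interior: put a small mass on $S$ and balance it with one point near $m$. Then (19) and the continuity of $\Omega^*$ give (B).

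**2 ⇒ 3.** Let $\bar\Omega$ be the supremum of the tangent planes to $\Omega$ at points of $\mathcal D$. It is convex, at most $\Omega$, and equal to $\Omega$ on $\mathcal D$. The set $\mathcal D$ is dense in the interior of $\mathcal C$ [17, Theorem 25.5], so $\bar\Omega=\Omega$ on the interior by continuity. For $p\in\mathcal C$, an interior point $m$ and $t\in(0,1)$, convexity gives
$$\Omega((1-t)p+tm)\le(1-t)\bar\Omega(p)+t\Omega(m).$$
Letting $t\downarrow0$ shows that $\bar\Omega(p)=\Omega(p)$. Equivalently, $\inf_{m\in\mathcal D}L_\Omega(\nabla\Omega(m),p)=0$.

By (B) with $S=\operatorname{supp}q$, we have $H(q)\le J(q)+L_\Omega(\nabla\Omega(m),\mu(q))$ for every $m\in\mathcal D$. Hence $H(q)\le J(q)$. Now (18) and strong convexity give
$$\delta\ell(v,q)\ge L_\Omega(u_v,\mu(q))\ge\tfrac\gamma2\|p_v-\mu(q)\|^2.$$
We conclude by (4) and Jensen's inequality.

**3 ⇒ 1.** This follows from (16). $\square$

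**Proposition 5, item 1.** By concavity, an affine function lies between $\Phi(v,\cdot)$ and $\Omega+\Omega^\Phi(v)$. So (A) holds, and each $e_v$ is convex.

Assume consistency on $\mathcal Y$ and let $m\in\mathcal D$. Since $m$ is interior, it is the mean of a distribution $q$ with support $\mathcal Y$. By Lemma 2, (19) applies to $q$. Convexity gives $0\le e_{v_n}\le\max_{\mathcal Y}e_{v_n}\to0$ on $\mathcal C$. Thus $\Phi(v_n,\cdot)$ converges uniformly to $\langle\nabla\Omega(m),\cdot\rangle$, up to constants.

Conversely, uniform convergence of energies up to constants implies convergence of their losses. So (B) holds and Proposition 4 applies.

**Item 2.** Let $m_0$ minimize $\Omega$, and let $q$ be any distribution on $\mathcal Y$ with mean $m_0$. Lemma 2 and (17) give
$$\tfrac\gamma2\|p_{v_\lambda}-m_0\|^2\le\Omega(p_{v_\lambda})-\Omega(m_0)\le\lambda\big[\Phi(v,p_{v_\lambda})-\mathbb E_q\Phi(v,Y)\big].$$
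The bracket is therefore nonnegative. It is also bounded, so $p_{v_\lambda}\to m_0$ as $\lambda\downarrow0$. Hence $\mathbb E_q\Phi(v,Y)\le\Phi(v,m_0)$. The same argument for $-\Phi(v,\cdot)$ gives equality.

One such $q$ has support $\mathcal Y$. It can be perturbed in the direction of any signed measure on $\mathcal Y$ with zero mass and zero first moment. Thus $\Phi(v,\cdot)$ is orthogonal to all these measures. Their orthogonal complement in $\mathbb R^{\mathcal Y}$ consists of the affine functions. $\square$

### A.5 Proof of Proposition 6 (linear calibration)

Statement 2 implies statement 1 because $\delta\ell(v,\delta_p)\le L^\Phi_\Omega(v,p)$. We now assume statement 1.

**Reformulation.** Let $R:=\lambda T$, a maximum of finitely many affine functions. Its subgradients at $z$ are the vectors $u=-\lambda\,\mathbb E_{a\sim\pi}\psi(a)$, where $\pi$ is supported on the actions that are optimal at $z$. For such a pair,
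$$L_R(u,\mu(q))=\lambda\,\mathbb E_{a\sim\pi}\delta\ell_L(a,q).\tag{20}$$
Writing $R'$ for the directional derivative, define
$$D(z',z):=\min_{u\in\partial R(z)}L_R(u,z')=R(z')-R(z)-R'(z;z'-z)\ge0.$$
For $\tilde z$ close to $z$, we have $\partial R(\tilde z)\subseteq\partial R(z)$, and hence $D(z',\tilde z)\ge D(z',z)$.

Taking $p=p_v$ in (13) shows that $\pi_v$ is supported on actions that are optimal at $z_v$. By (20), $L^\Phi_\Omega(v,p)\ge D(\varphi(p),z_v)$ for all $v$ and $p$.

**A pointwise bound.** Fix $v$ and $q$, and let $q_t$ be as in Lemma 1. Since the energy is unbiased, $q_t$ has a minimizing sequence with $z_{v_n}\to\mu(q_t)$. So Lemma 1 applies with $h(t)=D(z_v,\mu(q_t))$. The function $f(t):=R(\mu(q_t))-R(z_v)$ is piecewise linear with $f(0)=0$. Away from its kinks, $h(t)=tf'(t)-f(t)$. Therefore
$$\delta\ell(v,q)\ge\int_0^1\Big(\frac{f(t)}t\Big)'dt=f(1)-f'(0^+)=D(\mu(q),z_v).\tag{21}$$
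The subgradient attaining $D$ may depend on $q$. The remaining steps remove this dependence.

**Concavity of $H+R\circ\mu$.** Let $q^0,q^1\in\mathcal P$, $q^t:=(1-t)q^0+tq^1$ and $\mu^t:=\mu(q^t)$. Take a minimizing sequence for $q^t$ with $z_{v_n}\to\mu^t$. Apply (21) to $(v_n,q^0)$ and $(v_n,q^1)$, average with weights $1-t$ and $t$, and let $n\to\infty$. This gives
$$H(q^t)-(1-t)H(q^0)-tH(q^1)\ge(1-t)D(\mu^0,\mu^t)+tD(\mu^1,\mu^t).$$
Except at the finitely many kinks of $t\mapsto R(\mu^t)$, the derivative terms on the right cancel. The right side then equals $(1-t)R(\mu^0)+tR(\mu^1)-R(\mu^t)$. The function $t\mapsto H(q^t)$ is concave, hence continuous on $(0,1)$, so the resulting inequality extends to the kinks. Thus $H+R\circ\mu$ is concave on $\mathcal P$.

**Minimax.** Fix $v$. On $\partial R(z_v)\times\mathcal P$, consider
$$F(u,q):=\delta\ell(v,q)-L_R(u,\mu(q))=\ell(v,q)-(H+R\circ\mu)(q)+R(z_v)+\langle u,\mu(q)-z_v\rangle.$$
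This function is convex in $q$, and it is affine and continuous in $u$ on a compact convex set. Under these conditions, Fan's theorem [10] gives $\max_u\inf_qF=\inf_q\max_uF$. The right side is nonnegative by (21). So a single $u\in\partial R(z_v)$ satisfies $F(u,q)\ge0$ for all $q$. By (20), any distribution $\pi'_v$ associated with $u$ satisfies (14).

**The sufficient condition.** Let $f:=\Omega_0-\Phi(v,\cdot)$ on $\mathcal C$, extended by $+\infty$ elsewhere. It is convex, and $p_v$ minimizes $f+R$. Since $R$ is finite everywhere, $\partial(f+R)=\partial f+\partial R$ [17, Theorem 23.8]. So there is $u\in\partial R(p_v)$ with $-u\in\partial f(p_v)$, and
$$L^\Phi_\Omega(v,p)=f(p)-f(p_v)+R(p)-R(p_v)\ge L_R(u,p).$$
By (20), this is (13). $\square$
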